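# Even Approximate Identifiability in Flexible VAEs Requires Linearly Many Gaussian Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing the priors of $d+1$ environments can make the $d$-dimensional latent code of a variational autoencoder unique. One might hope that far fewer would make it nearly unique. We rule this out for Gaussian priors with arbitrary means and covariances, and more generally for priors whose log-densities relative to a Gaussian are polynomials of bounded degree. Given a standard Gaussian prior and $k$ further priors of degree $q$, every injective Borel decoder has an observationally equivalent one such that the two codes are within squared Wasserstein distance $140kq$ of being independent, whatever the latent dimension. When decoders are arbitrary smooth embeddings, the bound is $O(kq^3\log 2q)$. Both bounds have the optimal order in $k$. Our main tool is a dimension-free inequality: $k$ polynomials of degree $q$, observed exactly, explain at most $O(kq)$ of the total variance of a standard Gaussian vector.

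## 1 Introduction

A variational autoencoder (VAE) describes an observation $Y$ through a latent code $X\in\mathbb R^d$. When data come from several environments $c$ that share a decoder, the model is

$$X\sim\nu_c,\qquad \epsilon\sim g_\epsilon,\qquad Y=f(X)+\epsilon. \tag{1}$$

Xi and Bloem-Reddy [20] proposed fixing the priors of some *anchor* environments before training. Under mild conditions, they showed that two injective decoders fitting the same data differ by a transformation that preserves every anchor. Suitable choices of $K+1$ anchors from an exponential family with an injective $K$-dimensional sufficient statistic leave only the identity. In particular, $d+1$ Gaussians suffice.

Environments are costly, so we ask how far this number can be lowered if approximate recovery is acceptable. For Gaussians with a common covariance, the answer resembles factor analysis: each new mean fixes one direction, and the others can be rotated.

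With different covariances or richer sufficient statistics, the likelihood ratios are nonlinear. Counting dimensions then says nothing about the *size* of the indeterminacy, because a single real number can encode many coordinates. For example, there is a continuous function on $\mathbb R^d$ that is injective outside a null set [2]. A bounded version, used as a log-likelihood ratio, gives exact identifiability from two anchors.

We show that polynomial families of bounded degree allow no such compression.

**Theorem 1.1** (Informal Statement of Theorem 2.1)**.** *Suppose a VAE with an unrestricted injective decoder has $k+1$ anchors, one of them Gaussian, whose log-likelihood ratios are polynomials of bounded degree. Then there are two equivalent fits whose standardized codes are independent, up to a perturbation of mean squared length $O(k)$. The fits can be taken to differ by a smooth diffeomorphism.*

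The codes have mean squared length $d$. Hence recovering even one percent of their variance, up to an affine map, requires order $d$ anchors.

## 2 An Anchored VAE Model

### 2.1 Model Details

Let $\gamma=N(0,I_d)$ and $k,q\ge1$. We consider anchor probability measures

$$\nu_0=\gamma,\qquad \nu_c(dx)=e^{F_c(x)}\gamma(dx),\quad c=1,\dots,k, \tag{2}$$

where $F=(F_1,\dots,F_k)$ is a polynomial map of degree at most $q$. With $q=2$, this covers any $k+1$ nondegenerate Gaussians after whitening the first. It also covers exponential families with a Gaussian base measure and a polynomial sufficient statistic of any dimension $K$. The shared prior transformation of [20] can be absorbed into the decoder, so we omit it.

A *shared automorphism* is a Borel bijection $A$ of $\mathbb R^d$ preserving every $\nu_c$. The decoders $f$ and $f\circ A^{-1}$ have the same image and give the same law of $Y$ in every anchor environment, for any noise. They assign the codes $x$ and $A(x)$ to the same noiseless observation. Additional environments with unconstrained priors do not distinguish them, since those priors can be pushed forward by $A$.

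### 2.2 Approximate Identifiability

From now on, $X\sim\gamma$. We measure the agreement between the two codes by

$$\operatorname{dep}(A)=W_2^2\big(\operatorname{Law}(X,A(X)),\,\gamma\otimes\gamma\big),\qquad \operatorname{cc}(A)=\big\|\mathbb E[A(X)X^\top]\big\|_*.$$

Here $W_2$ is the quadratic Wasserstein distance and $\|\cdot\|_*$ is the nuclear norm. The first quantity is the cost of making the codes independent. The second is the sum of their $d$ canonical correlations. These lie in $[0,1]$, so linear regression gives

$$\min_{M,v}\mathbb E|A(X)-MX-v|^2=d-\big\|\mathbb E[A(X)X^\top]\big\|_{\mathrm F}^2\ge d-\operatorname{cc}(A). \tag{3}$$

For $0<\delta\le1$, we say that the anchors *$\delta$-identify* the code if this minimum is at most $(1-\delta)d$ for every shared automorphism. The case $\delta=1$ is identifiability up to an affine map, which is already weaker than the strong identifiability of [20].

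### 2.3 Lower Bound for Polynomial Priors

**Theorem 2.1.** *There is a universal constant $C$ such that, for all $d,k,q\ge1$ and all anchors of the form (2):*

1. *Some shared automorphism $A$ satisfies $\max\{\operatorname{dep}(A),\operatorname{cc}(A)\}\le140\,kq$.*
2. *Some shared automorphism $A$ is a $C^\infty$ diffeomorphism, equals the identity outside a compact set, and satisfies $\max\{\operatorname{dep}(A),\operatorname{cc}(A)\}\le Ckq^3\log(2q)$.*

There is no genericity assumption and no restriction on the coefficients of $F$. Part 1 applies to all injective Borel decoders with a common image, as allowed in [20]. Part 2 applies to smooth embeddings. Equation 3 gives the following consequence.

**Corollary 2.2.** *If anchors of the form (2) $\delta$-identify the code, then $k\ge\delta d/(140q)$. If only smooth shared automorphisms are considered, then $k\ge\delta d/(Cq^3\log 2q)$.*

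### 2.4 Matching Examples

**Proposition 2.3.** *Let $k\le d$.*

1. *For $\nu_c=N(e_c,I_d)$, $c=1,\dots,k$, and $\nu_0=\gamma$, every shared automorphism has $\operatorname{dep}(A)\ge k$ and $\operatorname{cc}(A)\ge k$. These anchors $(k/d)$-identify the code.*
2. *For every $q\ge2$, there are anchors of the form (2) such that every shared automorphism that is a homeomorphism has $\operatorname{dep}(A)\ge c_0\min(d,kq)$, where $c_0>0$ is universal.*

Thus, for fixed $q$ and $\delta d\ge1$, the least number of anchors that $\delta$-identify the code is $\Theta(\delta d)$, for Borel and smooth decoders alike. Part 2 shows that the smooth bound must grow at least linearly in $q$.

## 3 Conditioning on Multiple Polynomials

For a statistic $U=U(X)$, define

$$\Delta(U)=\mathbb E\,W_2^2\big(\operatorname{Law}(X\mid U),\gamma\big).$$

By measurable selection of optimal couplings, this is the minimum of $\mathbb E|X-X'|^2$ over couplings in which $X'\sim\gamma$ is independent of $U$. Comparing conditional means gives $\mathbb E|\mathbb E[X\mid U]|^2\le\Delta(U)$.

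**Theorem 3.1.** *If $F:\mathbb R^d\to\mathbb R^k$ is a polynomial map of degree at most $q$, then $\Delta(F)\le132\,kq$. In particular, every measurable $g$ satisfies*

$$\mathbb E|X-g(F(X))|^2\ge d-132\,kq.$$

On isotropic Gaussian data, a polynomial encoder with an arbitrary decoder therefore explains at most $O(q)$ times as much variance as PCA.

The difficulty is the dependence on $k$. Bounds for individual polynomials cannot simply be added. For small $\varepsilon\ne0$, each of $x_1^2$ and $x_1^2+\varepsilon x_2$ explains almost no variance, but together they determine $x_2$. Conditioning on one polynomial at a time also fails, because the first step destroys Gaussianity.

We instead study a quantity $\beta$ that compares the entropy of $F(X)$ with the mean logarithm of its Jacobian. We prove

$$\Delta(F)\le16\beta+O(k),\qquad \beta\le\tfrac1{32}\Delta(F)+O(kq).$$

The first inequality uses upper bounds on the area of real fibers of $F$. The second uses lower bounds on the weighted area of *complex* fibers, measured around the optimally coupled point $X'$. Together they bound both quantities without reference to $d$.

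Smooth automorphisms may be unable to mix different connected components of a fiber. For Theorem 2.1(2), we also bound the entropy of the component containing $X$.

## 4 Related Works

The closest works are [20] and its extension [21], which characterize indeterminacy through measure automorphisms and build on the identifiable VAE [9]. Appendix F.1 of [21] shows that the number of environments is minimal for exact identifiability in a linear Gaussian example. Classical constructions give large indeterminacies for a single prior [6, 13], and our smooth construction uses local versions of the radius-dependent rotations in [6]. We are not aware of an earlier lower bound on approximate recovery that holds for every collection of Gaussian anchors.

Restricting the decoder can remove the need for many environments. Examples include piecewise affine decoders with mixture priors [10], and linear causal models with logarithmically many interventions [12]. Our results do not apply to those classes.

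Gromov's waist inequality [4] finds one large fiber of any continuous map. We need typical fibers, which can be small for general continuous maps [1], and we need their conditional measures as well as their size. Klartag [11] proved Gaussian waist bounds for prescribed fibers of holomorphic maps. Our Lemma A.1.3 is a weighted area bound for such fibers, obtained from the monotonicity computation of Huisken and Ecker [3, 5].

Kane [7] bounded the Gaussian surface area of one polynomial threshold function by restricting it to a random circle. Lemma A.1.1 extends that argument to higher codimension, and Lemma A.1.5 continues the circle to imaginary angles. Work on the laws of polynomial maps [8, 16] addresses absolute continuity and regularity. Our entropy estimate bounds the density from below at typical points, with explicit dependence on $k$.

## 5 Limitations and Future Work

We have not determined the optimal power of $q$ in either part of Theorem 2.1. The constants are also large, so the results describe scaling in high dimensions and say little about small models.

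The proofs use a Gaussian reference prior and polynomial log-likelihood ratios. Some restriction is necessary by [2], but it would be useful to have bounds for neural network priors in terms of their size. Finally, we do not control the derivatives of our diffeomorphisms. A quantitative smoothness constraint on the decoder could change the number of environments required.

## A Appendix

We write $\varphi_{c,t}$ for the density of $N(c,tI)$ on the Euclidean space at hand, and $\varphi=\varphi_{0,1}$. Integrals over submanifolds use their Riemannian volume. We use the standard fact that the logarithm of the absolute value of a nonzero polynomial is integrable under a nondegenerate Gaussian.

### A.1 Theoretical Development

Let $P:\mathbb R^n\to\mathbb R^k$ be a polynomial map of degree at most $q$, with $k\le n$. Set

$$J_P=\det(DP\,DP^\top)^{1/2},\qquad Z_y=\{P=y,\ J_P>0\},\qquad a(B)=(2\pi)^{k/2}\int_B\varphi\quad(B\subset Z_y).$$

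For an $n\times(k+1)$ matrix $G$, let $N(G,B)$ count the points $v\in S^k$ with $Gv\in B$ at which the map $v\mapsto P(Gv)$ on $S^k$ has invertible differential. These are nonsingular solutions of $P(Gv)=y$, $|v|^2=1$. Bézout's theorem gives $N(G,Z_y)\le2q^k$.

**Lemma A.1.1.** *Let $G$ have independent standard Gaussian entries. For each Borel set $B\subset\mathbb R^n$,*

$$a(Z_y\cap B)=\tfrac12\mathbb E\,N(G,Z_y\cap B)\quad\text{for almost every }y. \tag{4}$$

*For every $y$, $c$ and $t>0$,*

$$\int_{Z_y}\varphi_{c,t}\le q^k(2\pi t)^{-k/2}. \tag{5}$$

*Proof.* For fixed $v$, the vector $Gv$ is standard Gaussian and independent of $G|_{v^\perp}$. Given $Gv=x$, the mean absolute Jacobian of $v\mapsto P(Gv)$ is therefore $J_P(x)m_k$, where

$$m_k=2^{k/2}\,\Gamma\big(\tfrac{k+1}2\big)/\Gamma\big(\tfrac12\big)$$

is the mean absolute determinant of a $k\times k$ Gaussian matrix. Note that $|S^k|m_k=2(2\pi)^{k/2}$. For Borel $g\ge0$, the area formula and then the coarea formula give

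$$\int g(y)\,\mathbb EN(G,Z_y\cap B)\,dy=2(2\pi)^{k/2}\int_Bg(P)J_P\,\varphi=2\int g(y)\,a(Z_y\cap B)\,dy.$$

This proves (4), so $a(Z_y)\le q^k$ for almost every $y$.

If $\chi$ is continuous with compact support in $\{J_P>0\}$, then $\int_{Z_y}\chi\varphi$ is continuous in $y$ by the implicit function theorem. Taking a supremum over $0\le\chi\le1$ shows that $a(Z_y)$ is lower semicontinuous. The bound thus holds for every $y$. Translation and scaling give (5). □

Suppose now that $J_P\not\equiv0$. By the coarea formula, the image under $P$ of a standard Gaussian vector $X$ has a density $p$. Define

$$\iota=-\log\big[(2\pi)^{k/2}p(P(X))J_P(X)\big].$$

The same formula gives, for Borel $g\ge0$,

$$\mathbb E[g(X)e^{-\iota}]=\int p(y)\,(2\pi)^{k/2}\Big(\int_{Z_y}g\varphi\Big)dy. \tag{6}$$

In particular, $\mathbb Ee^{-\iota}\le q^k$, so the negative part of $\iota$ is integrable. The positive part is integrable because $P(X)$ has finite second moments and $\log J_P(X)$ is integrable. Writing $\mathsf h$ for differential entropy, Jensen's inequality shows that

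$$\beta(P):=\mathbb E\iota+k\log q=\mathsf h(P(X))-\mathbb E\log J_P(X)-\tfrac k2\log2\pi+k\log q\ \in[0,\infty). \tag{7}$$

**Lemma A.1.2.** *Let $F:\mathbb R^d\to\mathbb R^k$ have degree at most $q$ and $J_F\not\equiv0$. Let $\lambda$ be a countably valued statistic of $X$, with conditional Shannon entropy $H(\lambda\mid F)$. Then*

$$\Delta\big((F,\lambda)\big)\le16\big(\beta(F)+H(\lambda\mid F)\big)+17k.$$

*Proof.* Let $X_\tau=e^{-\tau}X+\sigma Z$, where $\sigma^2=1-e^{-2\tau}$ and $Z\sim\gamma$ is independent of $X$. Given $X_\tau$, the law of $X$ is $N(e^{-\tau}X_\tau,\sigma^2I)$. Applying (7) to $z\mapsto F(e^{-\tau}X_\tau+\sigma z)$ and averaging gives

$$\mathsf h(F(X)\mid X_\tau)\ge\mathbb E\log J_F(X)+k\log\sigma+\tfrac k2\log2\pi-k\log q.$$

Since $\sigma^2\ge\tau/2$ for $\tau\le1$, the statistic $U=(F,\lambda)$ has mutual information

$$I(U;X_{2^{-j}})\le\beta(F)+H(\lambda\mid F)+\tfrac{\log2}2\,k(j+1),\qquad j\ge0. \tag{8}$$

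For a law $\mu$ with finite second moment, let $\mu_\tau$ be its evolution under this Ornstein–Uhlenbeck process. We use the known inequalities

$$W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma),\qquad W_2^2(\mu,\mu_\tau)\le\tau\,\mathrm{KL}(\mu\|\gamma).$$

The first is Talagrand's [18]. The second follows by Cauchy–Schwarz from [17]: the squared $W_2$-speed of $\mu_\tau$ is at most the rate at which its relative entropy decreases.

Put $w_0=\sqrt2$ and $w_j=2^{-j/2}$ for $j\ge1$. The triangle inequality along the times $2^{-j}$ gives

$$W_2^2(\mu,\gamma)\le\Big(\sum_jw_j\sqrt{\mathrm{KL}(\mu_{2^{-j}}\|\gamma)}\Big)^2\le\Big(\sum_jw_j\Big)\sum_jw_j\,\mathrm{KL}(\mu_{2^{-j}}\|\gamma).$$

Take $\mu=\operatorname{Law}(X\mid U)$ and average. The relative entropies become the left side of (8). The bounds $\sum w_j<3.83$ and $\sum(j+1)w_j<12.1$ finish the proof. □

#### A.1.1 Complex Fibers

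Until the proof of Theorem 3.1, assume that $k<d$ and $J_F\not\equiv0$. Extend $F$ to a map $\mathbb C^d\to\mathbb C^k$, and put

$$J=\det(DF\,DF^*)^{1/2},\qquad V_y=\{z\in\mathbb C^d:F(z)=y,\ J(z)>0\}.$$

By the Cauchy–Binet formula, $J=|\omega|$, where $\omega$ is the vector of $k\times k$ minors of $DF$. Its entries have degree at most $k(q-1)$. On $\mathbb R^d$, we have $J=J_F$.

Let $W$ be a standard Gaussian vector in $\mathbb C^d=\mathbb R^{2d}$, independent of $X$. For $c\in\mathbb R^d$ and $t>0$, define a function of the *real* variable $y\in\mathbb R^k$ by

$$\rho_{c,t}(y)=(2\pi t)^k\int_{V_y}\frac{\varphi_{c,t}}J.$$

We bound it from below pointwise, and from above in total mass.

**Lemma A.1.3.** *If $x\in\mathbb R^d$ and $F(x)$ is a regular value of the complex map $F$, then*

$$\log\rho_{c,t}(F(x))\ge-\frac{|x-c|^2}{2t}-\mathbb E\log J(x+\sqrt t\,W).$$

*Proof.* The fiber $V=V_{F(x)}$ is a closed complex submanifold of complex dimension $n=d-k$. It is therefore minimal, so the intrinsic Laplacian $\nabla_V^2$ of an ambient function is the trace of its Hessian on the tangent space. We write $\nabla^2$ for the ambient Laplacian.

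For $\varepsilon>0$, set

$$\psi(z)=\tfrac12\log(\varepsilon+J(z)^2)+\frac{2\operatorname{Re}\langle z-x,x-c\rangle+|x-c|^2}{2t}.$$

This function is smooth and plurisubharmonic, and $e^{-\psi}\varphi_{x,t}\le\varphi_{c,t}/J$. For $0<s\le t$, define

$$u_s(z)=\mathbb E\,\psi(z+\sqrt{t-s}\,W),\qquad g_s=e^{-u_s},\qquad K_s(z)=(2\pi s)^{-n}e^{-|z-x|^2/2s}.$$

Using $\partial_su_s=-\frac12\nabla^2u_s$, direct computation on $V$ gives

$$\big(\partial_s-\tfrac12\nabla_V^2\big)K_s=\frac{|(z-x)^\perp|^2}{2s^2}K_s,$$

$$\big(\partial_s+\tfrac12\nabla_V^2\big)g_s=\tfrac12g_s\big(\nabla^2u_s-\nabla_V^2u_s+|\nabla_Vu_s|^2\big),$$

where $\perp$ denotes the normal component. The difference $\nabla^2u_s-\nabla_V^2u_s$ is the trace of the Hessian of $u_s$ on the normal space. That space is complex and $u_s$ is plurisubharmonic, so the trace is nonnegative. Both right sides are thus nonnegative, and

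$$\frac d{ds}\int_Vg_sK_s\ge\frac12\int_V\big(g_s\nabla_V^2K_s-K_s\nabla_V^2g_s\big)=0.$$

To justify the differentiation and Green's identity, note that $g_s$ and its derivatives grow at most exponentially, while $K_s$ and its derivatives have Gaussian decay. Also, $V$ has polynomial volume growth, by (5) applied to $(\operatorname{Re}F,\operatorname{Im}F)$ at large scales.

Since $V$ is smooth at $x$, the integral tends to $\exp(-\mathbb E\psi(x+\sqrt tW))$ as $s\downarrow0$. At $s=t$, it is at most $\rho_{c,t}(F(x))$. Letting $\varepsilon\downarrow0$ proves the claim by monotone convergence. □

**Lemma A.1.4.** *For every $c$ and $t$, we have $\int_{\mathbb R^k}\rho_{c,t}(y)\,dy\le q^k(2\pi t)^{k/2}$.*

*Proof.* Consider $\mathcal M=\{\operatorname{Im}F=0,\ J>0\}$. It is an open subset of the regular zero set of $\operatorname{Im}F:\mathbb R^{2d}\to\mathbb R^k$. Let $J_{\mathcal M}$ be the coarea Jacobian of $F:\mathcal M\to\mathbb R^k$. We claim that $J_{\mathcal M}\le J$.

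At a point of $\mathcal M$, let $Q=DF^*(DF\,DF^*)^{-1}$. The tangent space is the orthogonal sum $\ker DF\oplus Q(\mathbb R^k)$, and $DF\,Q=I$. Hence $J_{\mathcal M}=\det(\operatorname{Re}Q^*Q)^{-1/2}$. The matrix $\operatorname{Re}Q^*Q$ is the average of $Q^*Q$ and its complex conjugate. Concavity of $\log\det$ gives

$$\det(\operatorname{Re}Q^*Q)\ge\det(Q^*Q)=J^{-2},$$

as claimed. The coarea formula and (5) now yield

$$\int_{\mathbb R^k}\rho_{c,t}=(2\pi t)^k\int_{\mathcal M}\frac{J_{\mathcal M}}J\,\varphi_{c,t}\le(2\pi t)^k\,q^k(2\pi t)^{-k/2}.\qquad\square$$

**Lemma A.1.5.** *We have $\mathbb E\log J(X+\sqrt t\,W)\le\mathbb E\log J(X)+k(q-1)\operatorname{arsinh}\sqrt t$.*

*Proof.* Let $r=\operatorname{arsinh}\sqrt t$, and let $z(\theta)=X_1\cos\theta+X_2\sin\theta$ for independent $X_1,X_2\sim\gamma$. For real $\theta$, the vectors $z(\theta)$ and $z'(\theta)$ are independent with law $\gamma$. Therefore

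$$z(\theta+ir)=z(\theta)\cosh r+iz'(\theta)\sinh r$$

has the law of $X+\sqrt tW$.

For fixed $X_1,X_2$ and complex $\theta$, we can write $\omega(z(\theta))=\zeta^{-k(q-1)}\Omega(\zeta)$, where $\zeta=e^{i\theta}$ and $\Omega$ is a vector of polynomials. Since $\log|\Omega|$ is subharmonic, its mean on $|\zeta|=e^{-r}$ is at most its mean on $|\zeta|=1$. The prefactor contributes $k(q-1)r$. Taking expectations gives the result. □

**Proposition A.1.6.** *If $k<d$ and $J_F\not\equiv0$, then $\beta(F)\le9kq$ and $\Delta(F)\le132kq$.*

*Proof.* Choose $X'\sim\gamma$ independent of $F(X)$ with $\mathbb E|X-X'|^2=\Delta(F)$. Let $p$ be the density of $F(X)$. Independence and Lemma A.1.4 give

$$\mathbb E\,\frac{\rho_{X',t}(F(X))}{p(F(X))}\le q^k(2\pi t)^{k/2}.$$

By the algebraic Sard theorem, the complex critical values of $F$ lie in the zero set of a nonzero polynomial. This set meets $\mathbb R^k$ in a null set, so Lemma A.1.3 applies almost surely with $x=X$ and $c=X'$. Jensen's inequality and Lemma A.1.5 then give

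$$\mathsf h(F(X))\le k\log\big(q\sqrt{2\pi t}\big)+\frac{\Delta(F)}{2t}+\mathbb E\log J(X)+k(q-1)\operatorname{arsinh}\sqrt t.$$

Take $t=16$. Since $\operatorname{arsinh}4<2.1$ and $\log q\le q-1$, Equation 7 yields

$$\beta(F)\le k\log4+4.1\,k(q-1)+\Delta(F)/32.$$

Lemma A.1.2 with constant $\lambda$ gives $\Delta(F)\le16\beta(F)+17k$. As $\beta(F)$ is finite, we may rearrange to obtain

$$\beta(F)\le k\big(3.84+8.2(q-1)\big),\qquad\Delta(F)\le k\big(79+131.2(q-1)\big).\qquad\square$$

*Proof of Theorem 3.1.* If $k\ge d$, an independent copy of $X$ gives $\Delta(F)\le2d\le2k$. Otherwise, let $F^\varepsilon=F+\varepsilon(x_1,\dots,x_k)$. This map has rank $k$ at the origin for all but finitely many $\varepsilon$. Proposition A.1.6 gives $X'_\varepsilon\sim\gamma$, independent of $F^\varepsilon(X)$, with $\mathbb E|X-X'_\varepsilon|^2\le132kq$.

Along a sequence $\varepsilon\to0$, the pairs $(X,X'_\varepsilon)$ converge in law to a pair $(X,X')$. Independence and the cost bound pass to the limit, so $\Delta(F)\le132kq$. Finally, the least mean squared error of predicting $X$ from $F(X)$ is $d-\mathbb E|\mathbb E[X\mid F]|^2\ge d-\Delta(F)$. □

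#### A.1.2 Identifiability Analysis

Say that a sequence of $\gamma$-preserving maps $A_n$ *mixes given $U$* if $g\circ A_n\to\mathbb E[g\mid U]$ weakly in $L^2(\gamma)$ for every $g\in L^2(\gamma)$.

**Lemma A.1.7.** *If $A_n$ mixes given $U$, then $\operatorname{dep}(A_n)$ and $\operatorname{cc}(A_n)$ converge to limits that are at most $\Delta(U)$.*

*Proof.* Let $\tilde X$ be a conditionally independent copy of $X$ given $U$. Testing on products of bounded functions shows that $(X,A_n(X))$ converges in law to $(X,\tilde X)$. The marginals are fixed, so the convergence also holds in $W_2$.

Given $U$, couple $\tilde X$ optimally with $X'\sim\gamma$, independently of $X$. Then $(X,X')\sim\gamma\otimes\gamma$ and $\mathbb E|\tilde X-X'|^2=\Delta(U)$, which proves the first bound. For the second, put $m=\mathbb E[X\mid U]$. The matrix $\mathbb E[\tilde XX^\top]=\mathbb E[mm^\top]$ is positive semidefinite, so its nuclear norm is $\mathbb E|m|^2\le\Delta(U)$. □

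*Proof of Theorem 2.1(1).* If $k\ge d$, the identity works, since both quantities are at most $2d$. Suppose $k<d$, and let $r$ be the maximal rank of $DF$.

The set where the rank is $r$ is open and conull. It is covered by countably many charts in which $F$ depends only on the first $r$ coordinates. Given the first chart containing $X$ and these $r$ coordinates, the law of $X$ has no atoms. Its law given $F(X)$ is a mixture of such laws, and so has no atoms either.

Identify $\mathbb R^d$ with $\mathbb R$ by a Borel isomorphism, and let $s(X)$ be the conditional distribution function of $X$ given $F(X)$, evaluated at $X$. Then $s(X)$ is uniform on $[0,1]$ and independent of $F(X)$. The conditional quantile function inverts the map $(F,s)$ outside null sets.

Let $A_n$ fix $F$ and exchange the first $n$ binary digits of $s$ with the next $n$. This is an involution on an invariant conull Borel set, and we extend it by the identity. It preserves $\gamma$ and $F$, hence every anchor.

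If $g_1,g_2\in L^2(\gamma)$ depend only on $F$ and the first $j$ digits of $s$, then for $n\ge j$,

$$\mathbb E[g_1\cdot(g_2\circ A_n)]=\mathbb E\big[\mathbb E[g_1\mid F]\,\mathbb E[g_2\mid F]\big].$$

Such functions are dense, so $A_n$ mixes given $F$. Lemma A.1.7 and Theorem 3.1 give the result for large $n$. □

### A.2 Alternative Result for Smooth Decoders

Until the proof of Theorem 2.1(2), assume that $k\le d-2$ and $J_F\not\equiv0$. Call the connected components of the real fibers $Z_y$ *leaves*.

Cover $\{J_F>0\}$ by countably many charts $O_i$ with three properties: the coordinates are $(y,w)\in\mathbb R^k\times\mathbb R^{d-k}$ with $y=F$, the image is an open cube, and $\gamma$ becomes Lebesgue measure. To obtain such a chart, complete $F$ to local coordinates, replace the last coordinate by the integral of the density along it, and shrink the domain.

Let $\lambda(x)$ be the least $i$ such that the leaf through $x$ meets $O_i$. The union of the leaves meeting $O_i$ is open, so $\lambda$ is Borel. Each nonempty $O_i\cap Z_y$ is connected, so $U=(F,\lambda)$ identifies the leaf.

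For a leaf $L$, put $\pi_L=\mathbb P(N(G,L)\ge1)$, where $G$ is a $d\times(k+1)$ standard Gaussian matrix. Bézout's bound and (4), applied to the sets $\{\lambda=i\}$, show that for almost every $y$,

$$\sum_{L\subset Z_y}\pi_L\le2q^k,\qquad0<a(L)\le q^k\pi_L\quad\text{for all }L\subset Z_y. \tag{9}$$

The next lemma shows that very small leaves contribute little in total.

**Lemma A.2.1.** *Let $\eta=1/(24q)$, $\kappa=4\eta^{-2}\log(4q)$ and $\alpha=1/(2\kappa)$. For every regular value $y$ of the real map $F$,*

$$\sum_{L\subset Z_y}\pi_L^{1-\alpha}\le19\,(24q)^{2k+2}.$$

*Proof.* We use two published results.

- A subset of $\mathbb R^n$ defined by polynomial equations of degree at most $q$ has at most $q(2q-1)^{n-1}\le(2q)^n$ connected components [14].
- If $Z,Z'$ are jointly Gaussian, each is standard, and their cross-covariance has operator norm at most $r$, then $\mathbb P(Z\in B,Z'\in B)\le\mathbb P(Z\in B)^{2/(1+r)}$ for every Borel $B$. This is hypercontractivity [15].

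Let $\mathcal L_n$ be the set of leaves in $Z_y$ with $\pi_L\le e^{-\kappa n}$, and let $S_n=\sum_{L\in\mathcal L_n}\pi_L$. We claim that

$$S_n\le2\,(24q)^{2k+2}\,2^{-n},\qquad n\ge0. \tag{10}$$

For $n<2k+2$, this follows from Bézout's bound $S_n\le2q^k$. Suppose $n\ge2k+2$. Let $G$ now be a $d\times n$ standard Gaussian matrix, and let $\Theta,\Theta'$ be uniformly random $n\times(k+1)$ matrices with orthonormal columns, all independent. Then $G\Theta$ is standard Gaussian for every value of $\Theta$.

Set $p_L(G)=\mathbb P(N(G\Theta,L)\ge1\mid G)$, which has mean $\pi_L$. Each component of $\{u:F(Gu)=y\}$ maps into one leaf. Hence at most $(2q)^n$ of the numbers $p_L(G)$ are nonzero, and Cauchy–Schwarz gives

$$S_n^2\le(2q)^n\sum_{L\in\mathcal L_n}\mathbb E\,p_L(G)^2. \tag{11}$$

Let $r=\sqrt{1-\eta^2}$ and $b=\mathbb P(\|\Theta^\top\Theta'\|>r)$. The expectation in (11) is the probability that both $N(G\Theta,L)$ and $N(G\Theta',L)$ are positive. Conditioning on $\Theta,\Theta'$, and using $2/(1+r)\ge1+\eta^2/4$, we obtain

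$$\mathbb E\,p_L(G)^2\le\pi_L^{1+\eta^2/4}+b\,\pi_L.$$

To bound $b$, take an $\eta$-net of the unit sphere in the range of $\Theta$, with at most $(3/\eta)^{k+1}$ points. On the event defining $b$, some net point is within $2\eta$ of the range of $\Theta'$. For a fixed unit vector, the squared distance to that range has law $\mathrm{Beta}(s_1,s_2)$, with $s_1=(n-k-1)/2$ and $s_2=(k+1)/2\ge1$.

Restricting the beta integral to $[0,1/2]$ gives $s_1\mathrm B(s_1,s_2)\ge2^{-n/2}$. The distribution function at $x$ is thus at most $2^{n/2}x^{s_1}$, and

$$b\le(3/\eta)^{k+1}\,2^{n/2}(2\eta)^{n-k-1}\le6^n\eta^{n-2k-2}.$$

Substituting in (11), we find

$$S_n\le(2q)^n\big((4q)^{-n}+6^n\eta^{n-2k-2}\big)=\big(1+(24q)^{2k+2}\big)2^{-n},$$

which proves (10). Finally, group the leaves according to $e^{-\kappa(n+1)}<\pi_L\le e^{-\kappa n}$. This gives

$$\sum_L\pi_L^{1-\alpha}\le\sum_{n\ge0}e^{(n+1)/2}S_n\le19\,(24q)^{2k+2}.\qquad\square$$

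**Proposition A.2.2.** *The statistic $U=(F,\lambda)$ satisfies $\Delta(U)\le C_1kq^3\log(2q)$, where $C_1$ is universal.*

*Proof.* Write $\pi(X)$ for $\pi_L$, where $L$ is the leaf through $X$. Gibbs' inequality and (9) give

$$H(\lambda\mid F)\le\log(2q^k)+\mathbb E\log\frac1{\pi(X)}.$$

Almost every $y$ is a regular value. Hence (6), (9) and Lemma A.2.1 give

$$\mathbb E\big[\pi(X)^{-\alpha}e^{-\iota}\big]=\int p(y)\sum_{L\subset Z_y}a(L)\pi_L^{-\alpha}\,dy\le19\,q^k(24q)^{2k+2}.$$

By Jensen's inequality and Proposition A.1.6,

$$\alpha\,\mathbb E\log\frac1{\pi(X)}\le\beta(F)+\log19+(2k+2)\log(24q)=O(kq).$$

Since $1/\alpha=O(q^2\log2q)$, Lemma A.1.2 completes the proof. □

#### A.2.1 Smooth Automorphisms

**Lemma A.2.3.** *Let $\mathcal G$ be the group of compactly supported $C^\infty$ diffeomorphisms that preserve $\gamma$ and every leaf. Some sequence in $\mathcal G$ mixes given $U$.*

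*Proof.* Let $\mathcal K$ be the closure of $\{g\mapsto g\circ A:A\in\mathcal G\}$ in the weak operator topology on $L^2(\gamma)$. Multiplication is separately continuous in this topology, so $\mathcal K$ is closed under products.

In one chart, choose two of the $w$-coordinates. Let $B$ be the product of an open disc in their plane and an open box in all the other coordinates, with closure inside the chart. Choose a smooth bump function $\xi$ that is positive exactly on $B$, is invariant under rotations of the disc, and has nonzero gradient almost everywhere on $B$.

Rotating the disc through the angle $n\xi$ defines an element of $\mathcal G$. On the $j$th angular Fourier mode, it acts as multiplication by $e^{ijn\xi}$. The function $\xi$ pushes Lebesgue measure on $B$ to an absolutely continuous measure. By the Riemann–Lebesgue lemma, these multipliers tend weakly to zero for $j\ne0$. Thus $\mathcal K$ contains the orthogonal projection $\Pi_B$ that averages over the circles in $B$ and acts as the identity elsewhere.

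For orthogonal projections $\Pi,\Pi'$, the powers $(\Pi\Pi')^n$ converge strongly to the projection onto the intersection of their ranges [19]. Use all charts, all pairs of $w$-coordinates, and all sets $B$ with rational data. Induction and a decreasing limit show that $\mathcal K$ contains the projection onto the common range of these countably many $\Pi_B$.

Every square-integrable function of $U$ lies in this range. Conversely, suppose $g$ lies in it. Near any point of a chart, $g$ is annihilated, as a distribution, by the rotation fields about three non-collinear centers in each $w$-coordinate plane. Differences of these fields span the constant fields in that plane. Hence $g=g_i(y)$ almost everywhere on $O_i$, for some function $g_i$.

For almost every $y$, these identities hold almost everywhere on every $O_i\cap Z_y$. Overlapping sets give the same value, and any two points of a leaf are joined by a finite chain of such sets. Therefore $g=g_\lambda(F)$ almost everywhere.

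It follows that $\mathbb E[\,\cdot\mid U]\in\mathcal K$. The weak operator topology is metrizable on contractions of a separable Hilbert space, which gives the required sequence. □

*Proof of Theorem 2.1(2).* If $k\ge d-1$, the identity works because $2d\le4k$. Otherwise, let $r$ be the maximal rank of $DF$. Choose $r$ components of $F$ forming a map $F'$ with $J_{F'}\not\equiv0$. If $r=0$, take $F'=x_1$.

On $\{J_{F'}>0\}$, we have $\ker DF'\subset\ker DF$, so $F$ is constant on the leaves of $F'$. Every element of the group $\mathcal G$ associated with $F'$ is therefore a shared automorphism. Apply Lemma A.2.3, Lemma A.1.7 and Proposition A.2.2 to $F'$, and take $C=\max(2C_1,6)$. □

### A.3 The Examples

*Proof of Proposition 2.3.* A bijection preserving both $\gamma$ and $e^{F_c}\gamma$ satisfies $F_c\circ A=F_c$ almost everywhere, by uniqueness of densities. This is the invariance of likelihood ratios used in [20].

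For part 1, $F_c=x_c-\frac12$, so $A$ fixes the first $k$ coordinates almost everywhere. Its cross-covariance matrix has a $k\times k$ identity block, which gives $\operatorname{cc}(A)\ge k$. Projection onto these coordinates has error $d-k$ in (3). In any coupling with $(Z,Z')\sim\gamma\otimes\gamma$, each $i\le k$ contributes

$$\mathbb E\big[(X_i-Z_i)^2+(X_i-Z_i')^2\big]\ge\tfrac12\mathbb E(Z_i-Z_i')^2=1.$$

Hence $\operatorname{dep}(A)\ge k$.

For part 2, let $m=\min(d,k\lfloor q/2\rfloor)$. Partition the first $m$ coordinates into $k$ nonempty blocks $I_c$ of size at most $q/2$. Choose $t_i\in[0,1]$ so that the log-odds of the events $\{X_i>t_i\}$ are linearly independent over $\mathbb Q$. Define

$$F_c(x)=b_c-\prod_{i\in I_c}(x_i-t_i)^2,$$

where $b_c$ normalizes the anchor.

A shared automorphism that is a homeomorphism preserves $F_c$ everywhere. It therefore permutes the components of $\{F_c<b_c\}$, which are the sets on which the signs of $x_i-t_i$, $i\in I_c$, are constant. By the choice of $t_i$, these components have distinct Gaussian measures, so each is preserved.

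Thus, for every $i\le m$, the pair $(X_i,A(X)_i)$ lies almost surely in $\{(s,s'):(s-t_i)(s'-t_i)\ge0\}$. The mean squared distance from a standard Gaussian pair to this set is bounded below by a positive constant, uniformly in $t_i\in[0,1]$. Summing over $i$, and using $m\ge\min(d,kq)/3$, proves the claim. □
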